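# Independently Interpretable Lasso Attains the Minimax Rate under Arbitrary Local Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Independently Interpretable Lasso (IILasso) of Takada, Suzuki and Fujisawa is designed for correlated variables, but its known error bound diverges when an active variable has a near duplicate. We prove a new bound in which the Gram matrix is compared with a tapered copy of itself instead of the identity. Suppose that each cluster of variables contains at most one active variable and that different clusters are not nearly collinear. Then the prediction error is $O(\sigma^2s\log(ep/s)/n)$, whatever the sizes and covariances of the clusters. If $\rho$ is the largest correlation within a cluster, the bound on the squared estimation error improves from $\sigma^2s\log p/(n(1-\rho)^2)$ to $\sigma^2s\log(ep/s)/(n(1-\rho))$. Both rates are minimax optimal, and a logarithmic number of convex quadratic programs attains them. The theory also covers designs without clusters, such as autoregressive ones. On one design with orthogonal active variables, IILasso is consistent while Lasso is inconsistent for every tuning.

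## 1 Introduction

High dimensional data often contain many nearly identical variables, such as neighbouring genetic markers or adjacent wavelengths. Lasso [1] is the standard sparse estimator, but its usual guarantees rest on a restricted eigenvalue [2], and near duplicates drive this eigenvalue to zero.

Two kinds of remedy have been studied. The first selects correlated variables together, as in Elastic Net [3] and the cluster group Lasso [4]. The second makes them compete, as in exclusive Lasso [5, 6] and IILasso [7].

Takada, Suzuki and Fujisawa [7, Theorem 3] proved that IILasso satisfies
$$\|\hat\beta-\beta^*\|_2^2\le \frac{16s\lambda^2}{\phi_{\rm GRE}^2},\qquad \lambda\asymp\sigma\sqrt{\frac{\log p}{n}},\tag{1}$$
where $\phi_{\rm GRE}$ is a generalized restricted eigenvalue. This constant still vanishes in the situation that motivates the method. In a block design where an active variable has a neighbour at correlation $\rho$, one has $\phi_{\rm GRE}\le1-\rho$ (Section 3.1).

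We show that the method is much better than this bound. Our contributions are the following.

- We replace $\phi_{\rm GRE}$ by a *tapered* restricted eigenvalue, and $\log p$ by $\log(ep/s)$. The new constant equals one for every block diagonal Gram matrix with at most one active variable per block (Theorem 1).
- We give a polynomial time algorithm with the same rates (Theorem 2), and a bound for local minimizers (Theorem 3).
- We prove matching minimax lower bounds, and show that Lasso cannot attain the prediction rate (Theorem 4).
- For Gaussian designs we verify the condition from $n\gtrsim s\log(ep/s)$ samples, however strong the local correlations are (Theorem 5).

Section 2 describes the method and earlier work. Section 3 states the general results, Section 4 applies them to random designs, and Section 5 concludes. The appendices contain all proofs.

**Notations.** We write $X_k$ for the $k$-th column of $X$, $e_k$ for the $k$-th basis vector, $|v|$ for the entrywise absolute value, and $\circ$ for the entrywise product. For $A\succeq0$, let $\|v\|_A^2=v^\top Av$. The letters $c,C$ denote positive numerical constants.

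## 2 Proposed Method

### 2.1 IILasso and Tapers

Let $y=X\beta^*+\epsilon$, where $X\in\mathbb R^{n\times p}$ and $\|X_k\|_2^2=n$. Put $S=\operatorname{supp}(\beta^*)$, $s=|S|\ge1$, $\Sigma=X^\top X/n$ and $r_{kl}=|\Sigma_{kl}|$. The prediction error is $\|\hat\beta-\beta^*\|_\Sigma^2$. IILasso minimizes
$$L(\beta)=\frac1{2n}\|y-X\beta\|_2^2+\lambda\Big(\|\beta\|_1+\frac\alpha2|\beta|^\top R|\beta|\Big),$$
where $\lambda,\alpha>0$ and $R$ is symmetric with nonnegative entries. The choice used in [7] is
$$R_{kl}=\frac{r_{kl}}{1-r_{kl}}\quad(k\ne l),\qquad R_{kk}=0.\tag{2}$$

The following notion specifies which correlations count as local.

**Definition 1.** A *taper* is a positive semidefinite $p\times p$ matrix $K$ with unit diagonal and nonnegative entries. It *separates* $S$ if the sets $G_j=\{k:K_{jk}>0\}$, $j\in S$, are disjoint.

The identity separates every support. A partition of the variables gives a *group taper*, with $K_{kl}=1$ within groups and $K_{kl}=0$ between groups. It separates $S$ when no group contains two active variables. Section 4.2 uses a banded taper.

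Given $K$, define
$$M=K\circ\Sigma,\qquad R^K_{kl}=K_{kl}(1-r_{kl}),\qquad Q(\beta)=|\beta|^\top R^K|\beta|.$$
By the Schur product theorem, $M\succeq0$. It turns out that a penalty as large as $Q$ supplies the curvature that the loss lacks among near duplicates.

### 2.2 Optimization

The function $Q$ is generally not convex. It is bounded above by
$$\tilde Q(\beta)=|\beta|^\top K|\beta|-\beta^\top M\beta,$$
which is a difference of convex functions. We linearize the concave part and halve the regularization parameter at each step.

**Algorithm 1** (input $K$, $\mu$, $\lambda$).

1. Let $T\ge1$ be the least integer with $2^T\lambda\ge\|y\|_2/\sqrt n$. Put $\lambda_t=2^{T-t}\lambda$ and $\beta^0=0$.
2. For $t=1,\dots,T$, let $\beta^t$ minimize, up to an additive error $\lambda^2/(4\mu)$,
$$\frac1{2n}\|y-X\beta\|_2^2+\lambda_t\|\beta\|_1+\frac\mu2|\beta|^\top K|\beta|-\mu\beta^\top M\beta^{t-1}.$$
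3. (Optional, for a group taper.) Starting from $\beta^T$, visit the groups in turn. Replace each nonzero block $\beta_g$ by the vector $\|\beta_g\|_1\operatorname{sgn}(\beta_k)e_k$, $k\in\operatorname{supp}(\beta_g)$, that gives the smallest squared loss. Call the result $\check\beta$.

Since $|\beta|^\top K|\beta|=\min\{a^\top Ka:-a\le\beta\le a\}$, each problem in step 2 is a convex quadratic program. The algorithm therefore runs in polynomial time.

### 2.3 Related Work

*Grouping selection.* The closest design condition is the group compatibility condition of Bühlmann, Rütimann, van de Geer and Zhang [4], which also ignores correlations within groups. Their prediction bound [4, Proposition 4.1] grows linearly in the size of the active groups. Ours grows logarithmically, but permits only one active variable per group.

*Exclusive selection.* IILasso was extended to generalized linear models in [8]. Related product penalties appear in signal processing [9, 10]. The recent exclusive Lasso bounds of Chew et al. [11] depend on the ratio of the exclusive norm to the prediction norm over a restricted set, which again deteriorates with near duplicates.

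*Other estimators.* Best subset selection has prediction error $O(\sigma^2s\log(ep/s)/n)$ on every design [12], but is intractable. Lasso can be suboptimal under correlation [13, 14], as can local minimizers with any coordinate-separable penalty [15]. Projected gradient methods on unions of subspaces [16] need a two-sided near isometry. Feature adaptation [17] needs few outlying eigenvalues. We know of no earlier polynomial time guarantee with the minimax rate under our one-sided condition.

*Borrowed ideas.* For one positively correlated group and $\beta$ in the simplex, $Q(\beta)=\sum_k\beta_k\|X_k-X\beta\|_2^2/n$. This is the variance penalty of $Q$-aggregation [18], and that observation is our starting point. The factor $\log(ep/s)$ for Lasso is due to Bellec, Lecué and Tsybakov [19]. Lemmas A.2 and A.4 adapt Maurey's sampling argument as used by Bellec [20] and Oliveira [21]. Geometric decrease of $\lambda$ for nonconvex penalties was analyzed in [22].

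## 3 Theoretical Results

Fix a taper $K$ that separates $S$. It may depend on $X$ and $\beta^*$, but not on $\epsilon$. Separation implies $K_{SS}=M_{SS}=I$.

### 3.1 Convergence Rate

**Assumption 1.** The $\epsilon_i$ are independent, and $\mathbb E e^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

Let $d_k=\|X_k-X_SM_{Sk}\|_2/\sqrt n$. This vanishes on $S$, and it is small for near duplicates in the group of an active variable. Define
$$\Omega(v)=\|(Mv)_S\|_1+\sum_{k\notin S}d_k|v_k|,$$
$$\Delta(v)=\frac\alpha2\Big(|\beta^*+v|^\top R|\beta^*+v|-|\beta^*|^\top R|\beta^*|\Big).$$

**Definition 2 (Tapered restricted eigenvalue).**
$$\phi_K=\inf\Big\{\frac{\|v\|_\Sigma^2}{\|v\|_M^2}:\ \|v\|_M>0,\ \ \Omega(v)+\Delta(v)_+\le40\sqrt s\,\|v\|_M\Big\}.$$
Let $\phi_K^0$ be the same infimum with $\Delta(v)_+$ deleted.

Clearly $\phi_K^0\le\phi_K$, and taking $v=e_j$ with $j\in S$ shows that $\phi_K^0\le1$. If $\Sigma$ is block diagonal and $K$ is the corresponding group taper, then $M=\Sigma$ and $\phi_K^0=1$, even if the blocks are singular.

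**Assumption 2.**

(i) For some $0<\mu\le1$, the matrix $R'=R-\frac{\mu}{\lambda\alpha}R^K$ has nonnegative entries.

(ii) There is a symmetric $\bar R\in\mathbb R^{S\times S}$ with $\alpha\|\bar R|\beta_S^*|\|_\infty\le1/24$ such that, for all $i,j\in S$, $k\in G_i$ and $l\in G_j$,
$$\bar R_{ij}\ge R_{ij},\qquad R'_{kl}\ge R_{ij}-\bar R_{ij}(d_k+d_l).$$

Part (i) asks for enough competition among neighbours. Part (ii) limits the bias caused by penalizing pairs of active variables. In the interpretable case $R_{SS}=O$ of [7], part (ii) holds with $\bar R=O$ for every $\alpha$.

For example, take (2) and set $R_{kl}=0$ when $r_{kl}<1/2$. Suppose that distinct active variables have $r_{ij}<1/2$, and that $K_{kl}>0$ implies $r_{kl}\ge1/2$. Then Assumption 2 holds with $\mu=1$ for all $\alpha\ge1/\lambda$. This estimator does not use $K$, so it needs no grouping in advance.

For $0<\delta<1$, put
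$$\gamma=\sigma\sqrt{\frac2n\Big(\log\frac{3ep}s+\frac1s\log\frac1\delta\Big)}.$$

**Theorem 1.** *Under Assumption 1, there is an event of probability at least $1-\delta$ on which the following holds for all $\lambda\ge24\gamma$ and all $\alpha,R,\mu$ that satisfy Assumption 2 and $\phi_K>0$. Let $\eta\ge0$, and let $\hat\beta$ be any vector with*
$$L(\hat\beta)\le L(\beta^*)+\eta.\tag{3}$$
*Put*
$$\Psi=\max\Big\{\frac{14}{\phi_K},\ \frac1{8\mu}+\frac\eta{2s\lambda^2}\Big\}.$$
*Then*
$$\|\hat\beta-\beta^*\|_M^2\le\Psi^2s\lambda^2,\qquad \|\hat\beta-\beta^*\|_\Sigma^2\le14\Psi s\lambda^2,\qquad \theta\|\hat\beta-\beta^*\|_2^2\le(52\Psi)^2s\lambda^2.\tag{4}$$
*Here $\theta$ is the smallest eigenvalue of $\Sigma_{JJ}$ over $|J|\le2s$. For a group taper one may instead take $\theta=1-\rho$, where $\rho\in[0,1]$ bounds $r_{kl}$ for all distinct $k,l$ in a common group.*

Appendix A contains the proof. Global minimizers satisfy (3) with $\eta=0$. If $s$ is unknown, any lower bound on it may be used in $\gamma$.

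**The case $K=I$.** Here $\|v\|_M=\|v\|_2$ and $\Omega(v)=\|v\|_1$, and we may take $\mu=1$ and $\bar R=R_{SS}$. The first bound in (4) has the form (1), with $\log(ep/s)$ in place of $\log p$. The restriction on $\alpha$ involves $\|R_{SS}|\beta_S^*|\|_\infty$ instead of the larger quantity $\|\beta^*\|_1\max_{i,j\in S}R_{ij}$ in [7]. This case does not imply (1) verbatim. Our numerical constants are larger and, as in [19], the restricted set uses $\sqrt s\|v\|_2$ instead of $\|v_S\|_1$.

**Block designs.** The main gain comes from other tapers. Let $\Sigma$ be block diagonal with at most one active variable per block, and let $R$ be given by (2). Suppose the largest correlation $\rho$ is attained by an active $j$ and its neighbour $k$. The vector
$$v=\beta_j^*\big(\operatorname{sgn}(\Sigma_{jk})e_k-e_j\big)$$
exchanges these two variables. It has $\|v_{S^c}\|_1=\|v_S\|_1$ and creates no product penalty, so it lies in the restricted set of [7, Definition 1]. Since $\|v\|_\Sigma^2=(1-\rho)\|v\|_2^2$, we get $\phi_{\rm GRE}\le1-\rho$ for every $\alpha$.

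Thus (1) is at best of order $\sigma^2s\log p/(n(1-\rho)^2)$. If the correlations within blocks are nonzero and $\alpha$ is large enough for $\mu=1$, Theorem 1 gives
$$\|\hat\beta-\beta^*\|_\Sigma^2=O_p\Big(\frac{\sigma^2s\log(ep/s)}n\Big),\qquad \|\hat\beta-\beta^*\|_2^2=O_p\Big(\frac{\sigma^2s\log(ep/s)}{n(1-\rho)}\Big).\tag{5}$$

### 3.2 Computation and Local Optimality

Condition (3) concerns a nonconvex objective. The next theorem shows that it can be met in polynomial time.

**Theorem 2.** *Let $\lambda\ge24\gamma$ and $0<\mu\le\phi_K^0/28$. On the event of Theorem 1, Algorithm 1 has the following properties.*

*(a) For $R=R^K$ and $\alpha=\mu/\lambda$, the output $\beta^T$ satisfies (3) with $\eta=3s\lambda^2/(4\mu)$. Hence it satisfies (4) with $\Psi=1/(2\mu)$.*

*(b) For a group taper, $\check\beta$ selects at most one variable per group. It satisfies (3) with $\eta=8s\lambda^2/\mu^2$, simultaneously for all $\alpha$ and all $R$ that vanish on the diagonal and between groups.*

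The coordinate descent of [7] never increases $L$, so starting it from these points preserves (3). We also have a bound for local minimizers, however they are found.

**Theorem 3.** *Let $\lambda\ge24\gamma$, $R=R^K$ and $\lambda\alpha=\mu\le1$. Let $\tilde\beta$ be a local minimizer of $L$ with $M_{kl}\tilde\beta_k\tilde\beta_l\ge0$ for all $k,l$. Suppose that $\Sigma_{JJ}\succeq4\mu M_{JJ}$ for $J=S\cup\operatorname{supp}(\tilde\beta)$. Then, on the event of Theorem 1,*
$$\|\tilde\beta-\beta^*\|_\Sigma^2\le36s\lambda^2/\mu.$$

Both theorems are proved in Appendix B. The sign condition says that selected neighbours do not cancel each other, and it can be checked from the output. Unlike [7, Theorem 4], Theorem 3 allows $\Sigma_{JJ}$ to be singular.

### 3.3 Lower Bounds

**Theorem 4.** *Let $\epsilon\sim N(0,\sigma^2I)$.*

*(a) Let $\Sigma$ be block diagonal with $s$ blocks $(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ of size $q\ge4$, where $0\le\rho<1$. For every estimator there is a $\beta^*$ with one active variable per block such that*
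$$\mathbb E\|\hat\beta-\beta^*\|_\Sigma^2\ge(1-\rho)\,\mathbb E\|\hat\beta-\beta^*\|_2^2\ge\frac{\sigma^2s\log(p/s)}{32n}.$$

*(b) Let $q\ge2$ and $n=p=s(q+1)$. Take an orthonormal basis $(o_{g,k})_{1\le g\le s,\,0\le k\le q}$ of $\mathbb R^n$ and put*
$$X_{g,0}=\sqrt n\,o_{g,0},\qquad X_{g,k}=\sqrt n\Big(\sqrt{1-1/q}\;o_{g,0}+q^{-1/2}o_{g,k}\Big)\quad(k\ge1).$$
*Let $\beta^*_{g,0}=\sigma q^{3/2}/\sqrt n$, let the other coefficients vanish, and let $K$ be the group taper. There is a random variable $Y$ with $\mathbb EY\ge c\sigma^2$ such that*
$$\|\hat\beta-\beta^*\|_\Sigma^2\ge Y$$
*for all $\lambda,\alpha,R$ with $\lambda\alpha R\le R^K/q$ entrywise, and all stationary points $\hat\beta$ of $L$.*

Appendix C contains the proof. Part (a) shows that both rates in (5) are minimax optimal, including their dependence on $\rho$.

In part (b) the inactive variables are noisy copies of orthogonal active ones. Taking $R=O$ covers Lasso with any data dependent $\lambda$. If $s=q^2$, the coefficients are at most $\sigma$ and the risk of Lasso stays above $c\sigma^2$. On the same data, IILasso with (2), $\lambda=24\gamma$ and any $\alpha\ge1/\lambda$ has prediction error $O_p(\sigma^2n^{-1/3}\log n)$.

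Taking $R=R^K$ and $\lambda\alpha=\mu=1/q$ gives risk at least $c\sigma^2s/(\mu n)$. The factor $1/\mu$ in our prediction bound is therefore necessary, up to the logarithm.

## 4 Examples

We now turn to random designs, where $p$ and the cluster sizes may exceed $n$.

**Theorem 5.** *Let $K$ be a nonrandom taper that separates $S$. Let $\Gamma$ be a covariance matrix with positive diagonal such that*
$$\Gamma\succeq\kappa\,K\circ\Gamma,\qquad0<\kappa\le1.\tag{6}$$
*Draw the rows of $X$ independently from $N(0,\Gamma)$, and rescale the columns to norm $\sqrt n$. If $n\ge C\kappa^{-1}s\log(ep/s)$, then $\phi_K^0\ge\kappa/6$ with probability at least $1-2e^{-n/400}$.*

Appendix D contains the proof. Suppose the noise is independent of $X$. Then (4) holds with $\Psi=84/\kappa$ for Algorithm 1 with $\mu=\kappa/168$. It also holds for every global minimizer under Assumption 2 with $\mu\ge\kappa/168$.

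### 4.1 Clustered Designs

If $\Gamma$ is block diagonal, (6) holds for the group taper with $\kappa=1$. The blocks may have any sizes, ranks and correlations. This includes the covariance simulated in [7, Section 4.1].

For dependent clusters, (6) concerns sums with one linear combination from each cluster. It says that the variance of such a sum is at least $\kappa$ times the sum of the variances. For fixed $\kappa$ we obtain (5) from $n\gtrsim s\log(ep/s)$ samples, with $\rho$ the largest sample correlation within a cluster.

### 4.2 Autoregressive Designs

Let $\Gamma_{kl}=\rho^{|k-l|}$ with $0<\rho<1$, and let $\ell=\lceil1/(1-\rho^2)\rceil$. The Fejér matrix $K_{kl}=(1-|k-l|/\ell)_+$ is a taper. It separates $S$ if the active indices are at least $2\ell$ apart.

The Toeplitz symbol of $\Gamma$ is $f(\omega)=(1-\rho^2)/(1+\rho^2-2\rho\cos\omega)$. Let $f_K$ be the symbol of $K\circ\Gamma$. The nonzero Fourier coefficients of $(1+\rho^2-2\rho\cos\omega)f_K(\omega)$ are
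$$1-\rho^2+\frac{2\rho^2}\ell\ \ (h=0),\qquad-\frac{\rho^{|h|}(1-\rho^2)}\ell\ \ (0<|h|<\ell),\qquad-\frac{\rho^\ell}\ell\ \ (|h|=\ell).$$
Their absolute values sum to at most $1-\rho^2+8/\ell\le9(1-\rho^2)$. Hence $f_K\le9f$, and (6) holds with $\kappa=1/9$ for every $\rho$. For such supports, the prediction rate in (5) holds uniformly as $\rho\to1$.

## 5 Conclusion

When the active variables are separated, local correlations do not affect the prediction rate of IILasso. They enter the estimation rate only through a factor that is unavoidable in the minimax sense. These rates can be reached in polynomial time, and Lasso does not share the prediction guarantee.

The algorithm needs the taper and a lower bound on $\phi_K^0$, although Theorem 1 does not. Strong correlation among the active variables themselves still makes $\phi_K$ small. We have not optimized the numerical constants.

## A Proof of Theorem 1

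Write $x_k=X_k/\sqrt n$, $v=\beta-\beta^*$, $a=|\beta|$ and $b=|\beta^*|$. Let $\zeta_k=e_k-\sum_{j\in S}M_{jk}e_j$, so that $d_k=\|\zeta_k\|_\Sigma$. Since $M_{SS}=I$,
$$v=\sum_{j\in S}(Mv)_je_j+\sum_{k\notin S}v_k\zeta_k.\tag{A.1}$$

The first lemma is the main step. It replaces the decomposability of the $\ell_1$ norm, and it holds for every design.

**Lemma A.1.** *For every $\beta$,*
$$\Omega(v)\le6(\|\beta\|_1-\|\beta^*\|_1)+8\sqrt s\,\|v\|_M+2\sqrt{sQ(\beta)}.$$

*Proof.* For $j\in S$, let $\Pi_j$ be the projection onto $x_j^\perp$, and put
$$u_j=\sum_kK_{jk}v_kx_k,\qquad t_j=x_j^\top u_j=(Mv)_j.$$
Then $\Pi_ju_j=\sum_{k\in G_j}K_{jk}\beta_k\Pi_jx_k$. The matrix $K-K_{\cdot S}K_{S\cdot}$ is positive semidefinite, by taking the Schur complement of $K_{SS}=I$. The Schur product theorem therefore gives
$$\sum_{j\in S}\big(t_j^2+\|\Pi_ju_j\|_2^2\big)=v^\top\big((K_{\cdot S}K_{S\cdot})\circ\Sigma\big)v\le\|v\|_M^2.\tag{A.2}$$

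Choose $\tau_k\in\{\pm1\}$ with $\beta_k=\tau_ka_k$. For $k\in G_j$, put $c_k=\tau_k\operatorname{sgn}(\beta_j^*)\Sigma_{jk}$ and $h_k=K_{jk}c_k$. Put $h_k=0$ outside $\bigcup_jG_j$. Since $(M\beta)_j=\beta_j^*+t_j$,
$$H:=\sum_ka_k(1-h_k)=\|\beta\|_1-\sum_{j\in S}\operatorname{sgn}(\beta_j^*)(M\beta)_j\le\|\beta\|_1-\|\beta^*\|_1+\sum_{j\in S}|t_j|.\tag{A.3}$$
Let $N_j=\{k\in G_j:h_k\ge4/5\}$. Call an index *far* if it lies in no $N_j$.

*Far indices.* For $k\in G_j$, both $d_k^2=1-2K_{jk}c_k^2+K_{jk}^2c_k^2$ and $K_{jk}^2\|\Pi_jx_k\|_2^2$ are at most $1-h_k^2$. Moreover, $\sqrt{1-h^2}\le3(1-h)$ for $-1\le h\le4/5$. Thus, for far $k\in G_j$,
$$d_k\le3(1-h_k),\qquad K_{jk}\|\Pi_jx_k\|_2\le3(1-h_k).\tag{A.4}$$
The first bound also holds outside $\bigcup_jG_j$, where $d_k=1$.

*Near indices.* If two unit vectors have inner products $z,z'\ge4/5$ with a third, their own inner product is at least
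$$zz'-\sqrt{(1-z^2)(1-z'^2)}\ge\tfrac7{16}zz'.$$
Apply this to unit vectors with Gram matrix $K$, and then to the vectors $\tau_kx_k$. For $k,l\in N_j$ we obtain
$$K_{jk}K_{jl}\le\tfrac{16}7K_{kl},\qquad\tau_k\tau_l\Sigma_{kl}=r_{kl}.$$
Put $w_k=K_{jk}a_k$ and
$$f_j=\sum_{k\in N_j}w_k\tau_kx_k,\qquad A_j=\sum_{k\in N_j}w_k\sqrt{1-c_k^2},\qquad Q_j=\sum_{k,l\in N_j}R^K_{kl}a_ka_l.$$
The triangle inequality in $\mathbb R^2$ gives
$$A_j^2+\Big(\sum_{k\in N_j}w_kc_k\Big)^2\le\Big(\sum_{k\in N_j}w_k\Big)^2=\|f_j\|_2^2+\sum_{k,l\in N_j}w_kw_l(1-r_{kl}).$$
The second term on the left equals $(x_j^\top f_j)^2$. Hence $A_j^2\le\|\Pi_jf_j\|_2^2+\frac{16}7Q_j$. Comparing $\Pi_jf_j$ with $\Pi_ju_j$ by (A.4), we get
$$A_j\le\|\Pi_ju_j\|_2+3\sum_{k\in G_j\setminus N_j}a_k(1-h_k)+2\sqrt{Q_j}.$$
The identity $x_k-M_{jk}x_j=(1-K_{jk})x_k+K_{jk}\Pi_jx_k$ also gives
$$\sum_{k\in N_j}d_ka_k\le\sum_{k\in N_j}a_k(1-h_k)+A_j.$$

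*Summation.* Add the near and far contributions and use $\sum_jQ_j\le Q(\beta)$. This yields
$$\sum_kd_ka_k\le6H+\sum_{j\in S}\|\Pi_ju_j\|_2+2\sqrt{sQ(\beta)}.$$
Now $\Omega(v)=\sum_j|t_j|+\sum_kd_ka_k$. The lemma follows from (A.3), because (A.2) gives $\sum_j(7|t_j|+\|\Pi_ju_j\|_2)\le\sqrt{50s}\,\|v\|_M$. ∎

**Lemma A.2.** *With probability at least $1-\delta$, every $v\in\mathbb R^p$ satisfies*
$$\epsilon^\top Xv/n\le\gamma\big(\Omega(v)+\sqrt s\,\|v\|_\Sigma\big).$$

*Proof.* By (A.1), $Xv/\sqrt n=\sum_kw_kz_k$ with $\|w\|_1=\Omega(v)$. Here the $z_k$ are at most $p$ unit vectors that do not depend on $v$ or $\epsilon$.

There are at most $\binom{2p+s-1}s\le(3ep/s)^s$ averages $\bar z$ of $s$ vectors from $\{\pm z_k\}$, with repetition allowed. By the sub-Gaussian tail bound and a union bound, with probability at least $1-\delta$ all of them satisfy
$$\epsilon^\top\bar z/\sqrt n\le\gamma\sqrt s\,\|\bar z\|_2.$$

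The claim is trivial if $\Omega(v)=0$, so assume by homogeneity that $\Omega(v)=1$. Let $\bar z$ be the average of $s$ independent vectors, each equal to $\operatorname{sgn}(w_k)z_k$ with probability $|w_k|$. Then $\mathbb E\bar z=Xv/\sqrt n$ and $\mathbb E\|\bar z\|_2^2\le\|v\|_\Sigma^2+1/s$. Averaging the last display over $\bar z$ proves the claim. ∎

**Lemma A.3.** *Under Assumption 2, $\lambda\Delta(v)\ge\frac\mu2Q(\beta)-\frac\lambda{24}\Omega(v)$.*

*Proof.* We have $\lambda\Delta(v)=\frac\mu2Q(\beta)+\frac{\lambda\alpha}2(a^\top R'a-b^\top Rb)$.

For $j\in S$, put $m_j=\min\{b_j,\sum_{k\in G_j}a_k\}$. Choose $0\le\tilde a\le a$, supported on $\bigcup_jG_j$, with $\sum_{k\in G_j}\tilde a_k=m_j$. Assumption 2 gives
$$a^\top R'a\ge\tilde a^\top R'\tilde a\ge m^\top R_{SS}m-2\|\bar Rb_S\|_\infty\sum_kd_ka_k.$$
Since $|(M\beta)_j|\le\sum_{k\in G_j}a_k$, we have $0\le b_j-m_j\le|(Mv)_j|$. Therefore
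$$b^\top Rb-m^\top R_{SS}m=(b_S+m)^\top R_{SS}(b_S-m)\le2\|\bar Rb_S\|_\infty\|(Mv)_S\|_1.$$
Combine the two bounds and use $\alpha\|\bar Rb_S\|_\infty\le1/24$. ∎

**Lemma A.4.** *Let $A\succeq0$, and let $m\ge1$ be an integer. Suppose that $\|u\|_A\le\|u\|_\Sigma$ whenever $|\operatorname{supp}(u)|\le s+m$. Then $\|v\|_A^2\le\|v\|_\Sigma^2+\Omega(v)^2/m$ for all $v$.*

*Proof.* Terms of (A.1) with $d_k=0$ vanish in both seminorms and may be dropped. Let $\omega=\sum_{k\notin S}d_k|v_k|$. The claim is immediate if $\omega=0$.

Otherwise, draw $k_1,\dots,k_m$ independently with probabilities $d_k|v_k|/\omega$. Form $\bar v$ by replacing the second sum in (A.1) with $\frac\omega m\sum_i\operatorname{sgn}(v_{k_i})\zeta_{k_i}/d_{k_i}$. Then $\mathbb E\bar v=v$ and $|\operatorname{supp}(\bar v)|\le s+m$. Hence
$$\|v\|_A^2\le\mathbb E\|\bar v\|_A^2\le\mathbb E\|\bar v\|_\Sigma^2\le\|v\|_\Sigma^2+\omega^2/m.\qquad∎$$

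**Proof of Theorem 1.** We work on the event of Lemma A.2. Write $P=\|v\|_\Sigma$ and $E=\|v\|_M$, and omit the arguments of $\Omega$, $\Delta$ and $Q$.

*Basic inequality.* Lemma A.3 implies $\Delta\ge\Delta_+-\Omega/24$. Averaging this with Lemma A.3 itself gives
$$\lambda\Delta\ge\frac\mu4Q+\frac\lambda2\Delta_+-\frac\lambda{24}\Omega.$$
Insert this bound and Lemmas A.1 and A.2 into
$$L(\beta)-L(\beta^*)=\tfrac12P^2-\epsilon^\top Xv/n+\lambda(\|\beta\|_1-\|\beta^*\|_1)+\lambda\Delta.$$
Since $\gamma\le\lambda/24$, we obtain
$$L(\beta)-L(\beta^*)\ge\frac{P^2}2-\frac{\lambda\sqrt s}{24}P+\frac\lambda{12}\Omega+\frac\lambda2\Delta_++\frac\mu4Q-\frac\lambda3\sqrt{sQ}-\frac43\lambda\sqrt sE.$$
We have $\frac{\lambda\sqrt s}{24}P\le\frac{P^2}4+\frac{s\lambda^2}{576}$ and $\frac\lambda3\sqrt{sQ}\le\frac\mu8Q+\frac{2s\lambda^2}{9\mu}$. As $\mu\le1$, every $\beta$ satisfies
$$3P^2+\lambda(\Omega+\Delta_+)+\frac32\mu Q\le16\lambda\sqrt sE+\frac{3s\lambda^2}\mu+12\big(L(\beta)-L(\beta^*)\big).\tag{A.5}$$

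*The first two bounds.* Take $\beta=\hat\beta$. The right side of (A.5) is at most $16\lambda\sqrt sE+24\Psi s\lambda^2$. If $E>\Psi\sqrt s\lambda$, this is less than $40\lambda\sqrt sE$. Then $v$ is admissible in Definition 2, so $3\phi_KE^2<40\lambda\sqrt sE$. This contradicts $\Psi\ge14/\phi_K$. Hence $E\le\Psi\sqrt s\lambda$, and (A.5) gives
$$P^2\le14\Psi s\lambda^2,\qquad\Omega\le40\Psi s\lambda,\qquad Q\le27\Psi s\lambda^2/\mu\le216\Psi^2s\lambda^2.$$

*The third bound.* Apply Lemma A.4 with $A=\theta I$ and $m=s$. Since $\Psi\ge1/8$,
$$\theta\|v\|_2^2\le(14\Psi+1600\Psi^2)s\lambda^2\le(52\Psi)^2s\lambda^2.$$

*The third bound for a group taper.* Let $E_g^2$ and $Q_g$ be the contributions of a group $g$ to $E^2$ and $Q$. Averaging over $k\in g$ with weights proportional to $a_k$ shows that some $k$ satisfies
$$\|\beta_g\|_1\sum_{l\in g}a_l(1-r_{kl})\le Q_g.$$
If $\beta_g=0$, any $k$ will do. By Cauchy–Schwarz, $B:=\sum_{l\in g}a_l\sqrt{1-r_{kl}^2}\le\sqrt{2Q_g}$.

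Put $\beta'=(\sum_{l\in g}\Sigma_{kl}\beta_l)e_k$. Then $\|\beta_g-\beta'\|_\Sigma\le B$, and
$$\sqrt{1-\rho}\,\|\beta_g-\beta'\|_2\le\sqrt{2(1-\rho)}\sum_{l\in g\setminus\{k\}}a_l\le\sqrt2B.$$
The vector $\beta'-\beta_g^*$ has at most two nonzero entries, both in $g$. Therefore
$$\sqrt{1-\rho}\,\|\beta'-\beta_g^*\|_2\le\|\beta'-\beta_g^*\|_\Sigma\le E_g+B.$$
Thus $\sqrt{1-\rho}\,\|v_g\|_2\le E_g+(2+\sqrt2)\sqrt{Q_g}$. Minkowski's inequality over the groups gives
$$\sqrt{1-\rho}\,\|v\|_2\le E+(2+\sqrt2)\sqrt Q\le52\Psi\sqrt s\lambda.\qquad∎$$

## B Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Let $L_t$ be the IILasso objective with parameters $\lambda_t$, $\alpha=\mu/\lambda_t$ and $R=R^K$. It satisfies Assumption 2 with $\bar R=O$. Up to a constant, step 2 minimizes
$$L_t(\beta)+\frac\mu2(\tilde Q-Q)(\beta)+\frac\mu2\|\beta-\beta^{t-1}\|_M^2.$$
Put $E_t=\|\beta^t-\beta^*\|_M$. Since $\tilde Q(\beta^*)=Q(\beta^*)=0$, comparison with $\beta^*$ gives
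$$L_t(\beta^t)+\frac\mu2(\tilde Q-Q)(\beta^t)\le L_t(\beta^*)+\frac\mu2E_{t-1}^2+\frac{\lambda^2}{4\mu}.\tag{B.1}$$

(a) We prove $E_t\le\sqrt s\lambda_t/(2\mu)$ by induction. Write $\phi=\phi_K^0$ and $P_0=\|\beta^*\|_\Sigma$. We have $\Omega(\beta^*)=\|\beta^*\|_1\le\sqrt sE_0$, so $\sqrt\phi E_0\le P_0$. Lemma A.2 gives
$$P_0^2=(y-\epsilon)^\top X\beta^*/n\le\big(\lambda_0+2\gamma\sqrt{s/\phi}\big)P_0.$$
Hence $E_0\le2\sqrt s\lambda_0/\phi\le\sqrt s\lambda_0/(2\mu)$.

If the claim holds at $t-1$, then $E_{t-1}\le\sqrt s\lambda_t/\mu$. By (B.1) and $\tilde Q\ge Q$, the point $\beta^t$ satisfies (3) for $L_t$ with $\eta=3s\lambda_t^2/(4\mu)$. Theorem 1 applies with $\Psi=1/(2\mu)$ and gives the claim at $t$. The case $t=T$ proves (a).

(b) Insert (B.1) for $t=T$ into (A.5). At $\beta^T$ this gives
$$\tfrac32\mu Q+6\mu(\tilde Q-Q)\le20s\lambda^2/\mu,$$
so $\tilde Q(\beta^T)\le14s\lambda^2/\mu^2$.

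Suppose that step 3 chose $k$ with probability $|\beta_k|/\|\beta_g\|_1$. The new block would have mean $\beta_g$, and the expected increase of the loss would be $\frac12(\|\beta_g\|_1^2-\|\beta_g\|_\Sigma^2)$. The best $k$ does at least as well.

These increases sum to $\tilde Q(\beta^T)/2$, and the $\ell_1$ norm does not change. By (a), the Lasso objective at $\check\beta$ thus exceeds its value at $\beta^*$ by at most
$$\frac{3s\lambda^2}{4\mu}+\frac{7s\lambda^2}{\mu^2}\le\frac{8s\lambda^2}{\mu^2}.$$
For the matrices $R$ in (b), the product penalty vanishes at both points. ∎

**Proof of Theorem 3.** The function
$$F(\beta)=L(\beta)+\frac\mu2(\tilde Q-Q)(\beta)+\frac\mu2\|\beta-\tilde\beta\|_M^2$$
is convex and bounded below by $L$. The sign condition gives $F(\tilde\beta)=L(\tilde\beta)$. Thus $\tilde\beta$ is a local, and hence global, minimizer of $F$.

Let $P$ and $E$ refer to $v=\tilde\beta-\beta^*$. By assumption $4\mu E^2\le P^2$, so
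$$L(\tilde\beta)-L(\beta^*)\le\mu E^2/2\le P^2/8.$$
With $z=P\sqrt\mu/(\lambda\sqrt s)$, inequality (A.5) yields $\frac32z^2\le8z+3$. Hence $z\le6$. ∎

## C Proof of Theorem 4

(a) Choose the active variable uniformly and independently in each block. Give it the coefficient $b$, where $nb^2(1-\rho)/\sigma^2=\frac14\log q$. Conditionally on the other blocks, the Kullback–Leibler divergence between two choices in one block is $\frac14\log q$.

By Fano's inequality, any rule misidentifies that choice with probability at least $1-\frac14-\frac{\log2}{\log q}\ge\frac14$. Apply this to the rule that picks the candidate nearest to $\hat\beta_g$. When it errs, $\|\hat\beta_g-\beta_g^*\|_2^2\ge b^2/2$. The Bayes risk for the squared estimation error is therefore at least $sb^2/8$. The remaining inequality follows from $\Sigma\succeq(1-\rho)I$.

(b) Put $\nu=\sigma/\sqrt n$, $d=q^{-1/2}$, $\rho=\sqrt{1-d^2}$ and $b=\nu q^{3/2}$. Fix a group and drop its index. The variables $\xi_k=o_k^\top\epsilon/\sigma$ are independent and standard normal.

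Let $\beta$ be a stationary point, and put $t=\beta_0+\rho\sum_{k\ge1}\beta_k-b$. The group contributes
$$E_g^2=t^2+d^2\sum_{k\ge1}\beta_k^2$$
to the prediction error. The residual correlations $z_k=X_k^\top(y-X\beta)/n$ are
$$z_0=\nu\xi_0-t,\qquad z_k=\rho z_0+d(\nu\xi_k-d\beta_k)\quad(k\ge1).$$

Suppose that $\xi_0\le0$ and $E_g\le\nu\sqrt q/8$. Then $|t|\le b/8$ and $\sum_{k\ge1}|\beta_k|\le qE_g\le b/8$. It follows that $\beta_0>0$ and $\|\beta_g\|_1\le11b/8$.

The entries of $\lambda\alpha R$ are at most $q^{-2}$ within groups and vanish between groups. Stationarity therefore gives
$$z_0\ge\lambda,\qquad z_k\le\lambda+\frac{11b}{8q^2}\le z_0+\frac{11}8\nu d.$$
Since $1-\rho\le d^2$ and $0\le dz_0\le dE_g\le\nu/8$, we obtain $d\beta_k\ge\nu(\xi_k-3/2)$. Hence $E_g^2\ge\frac{\nu^2}4\#\{k\ge1:\xi_k\ge2\}$.

If instead $E_g>\nu\sqrt q/8$, then $E_g^2>\nu^2q/64$. So in all cases
$$E_g^2\ge\frac{\nu^2}{64}\,\mathbf 1\{\xi_0\le0\}\,\#\{k\ge1:\xi_k\ge2\}.$$
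Let $Y$ be the sum of the right sides over the groups. It depends only on the noise, and
$$\mathbb EY=\frac{\sigma^2sq}{128n}\Pr(\xi_1\ge2)\ge c\sigma^2.\qquad∎$$

## D Proof of Theorem 5

Put $m=\lceil9600s/\kappa\rceil$ and $m'=\min\{p,s+m\}$. Let $\hat\Gamma$ be the sample second moment matrix before rescaling.

For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [23, Theorem II.13]. Apply this on the range of $\Gamma_{JJ}$ with $t=\sqrt n/10$. Then take a union bound over the at most $(ep/s)^{m'}$ sets $J$ of size $m'$. For $C$ large enough, with probability at least $1-2e^{-n/400}$,
$$\tfrac12\Gamma_{JJ}\preceq\hat\Gamma_{JJ}\preceq\tfrac32\Gamma_{JJ}\qquad\text{for all }|J|\le m'.$$

On this event, the Schur product theorem and (6) give
$$(K\circ\hat\Gamma)_{JJ}\preceq\tfrac32(K\circ\Gamma)_{JJ}\preceq\tfrac3{2\kappa}\Gamma_{JJ}\preceq\tfrac3\kappa\hat\Gamma_{JJ}.$$
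Rescaling the columns commutes with tapering, so $\Sigma_{JJ}\succeq\frac\kappa3M_{JJ}$.

Apply Lemma A.4 with $A=\frac\kappa3M$. Whenever $\Omega(v)\le40\sqrt s\,\|v\|_M$, it gives
$$\|v\|_\Sigma^2\ge\Big(\frac\kappa3-\frac{1600s}m\Big)\|v\|_M^2\ge\frac\kappa6\|v\|_M^2.\qquad∎$$
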